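# Exact Moment Matching Calibrates the Kalman Filter of a Wide Random Residual Network at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Kalman filter obtained by exact layerwise Gaussian moment matching, for a system whose transition and measurement maps are deep residual networks. The weights are random and are reused at every time step. As the state dimension and width grow, at any fixed noise level, the filter becomes calibrated: quadratic statistics of its error agree with the covariance it reports. It is also optimal, in squared error and cross entropy, among regular Gaussian filters that approximate the activations neuron by neuron, including the extended Kalman filter. A competitor's excess cross entropy equals the KL divergence between the two filters' outputs. The same conclusions hold for prediction and smoothing. We assume that the first layer of the transition map has no coordinatewise skip, and we show that calibration can fail without this assumption.

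## 1 Introduction

When a nonlinear Kalman filter reports a covariance, is that the covariance of its error? Confidence regions, likelihoods and risk-aware controllers all depend on the answer.

Kuang and Lin (2026) computed the exact Gaussian mean and covariance of a residual layer and named filtering as an application. In experiments on strongly nonlinear systems, the resulting filter was nearly calibrated and outperformed the standard Gaussian filters (Kuang and Lin, 2025). Their accuracy theorem is a small-variance expansion, so it does not explain these findings. The other guarantees we know for Kalman-type filters require small noise, contraction or near-linearity (Table 1).

| Assumption | Conclusion | Reference |
|---|---|---|
| small variance, no measurements | second-order accuracy | Kuang and Lin (2026) |
| small noise | efficiency or bounded error | Picard (1991); Reif et al. (1999) |
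| contractive error dynamics | bounded error | Karvonen et al. (2020) |
| nearly linear maps | closeness to the Bayes filter | Calvello et al. (2024) |
| **wide random networks, any noise level** | **calibration and optimality** | this paper |

*Table 1: Guarantees for Gaussian propagation and Kalman-type filters.*

An explanation has to show (i) that the reported covariance is right, and (ii) that no other way of approximating the layers does better. Neither follows from exactness on Gaussian inputs. The state is non-Gaussian after one layer, the measurement update is not Bayes' rule, and the resulting errors return through the same weights at the next step.

**Contribution.** Theorem 1 proves (i) and Theorem 2 proves (ii) for wide random networks with arbitrary Lipschitz activations. The proof constructs a conditionally Gaussian *twin* system, in which a simplified moment-matching filter is exactly Bayesian. At infinite width, one unitary map carries the twin to the true system, together with the trajectories of the filter and its competitor.

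**Related work.** Gaussian filters and statistical linearization are classical (Ito and Xiong, 2000; Särkkä and Svensson, 2023). Replacing a nonlinearity by a linear term plus noise is familiar from random matrix theory (Pennington and Worah, 2017). Shen and Hu (2025) and Clark (2026) use this idea for the covariance of recurrent networks. Wu et al. (2026) prove that cumulant propagation is accurate for wide feedforward networks with polynomial activations. These works on wide networks do not involve measurement updates.

In message passing, removing the linear part of a nonlinearity removes its Onsager correction (Ma and Ping, 2017). The same mechanism operates here. Fletcher et al. (2018) use it to analyze an iterative algorithm with scalar variances and independent weights in each layer. The filter studied here makes one pass, carries full data-dependent covariance matrices, and reuses its weights.

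Our main external tool is the master theorem of Yang (2020), which we put in an operator form close to that of Yang and Littwin (2023).

**Roadmap.** §2 defines the system and the filters. §3 gives two examples, §4 states the theorems, and §5 applies them. The proofs are in the appendices.

## 2 Filtering by layerwise moment matching

Fix integers $1\le p<\ell$. The first $p$ layers of a network form the transition map, and the remaining layers form the measurement map.

**Definition 1.** The state $X_t\in\mathbb R^n$ and measurement $Y_t\in\mathbb R^n$ are given by $X_0=m_0+q_0\xi_0$ and
$$
\begin{aligned}
x_t^k&=\sigma^k(A^kx_t^{k-1}+b^k)+C^kx_t^{k-1}+d^k+q_k\xi_t^k,\qquad 1\le k\le\ell,\\
x_t^0&=X_{t-1},\qquad X_t=x_t^p,\qquad Y_t=x_t^\ell .
\end{aligned}
$$
The $\xi$'s are independent standard Gaussian vectors. A pair $a=(t,k)$ is called a *stage*.

**Assumption 1.** The following functions, constants and label law do not depend on $n$.

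- **(A1)** Each $\sigma^k$ is Lipschitz, $q_k\ge0$, and $q_0,q_\ell>0$. For $1\le k<\ell$, either $\sigma^k$ is not affine or $q_k>0$.
- **(A2)** $C^k=\Delta^k+\gamma_kG^k$, with $\Delta^k$ diagonal and $\gamma_k\in\mathbb R$. The *weights* $A^k,G^k$ have i.i.d. $\mathcal N(0,1/n)$ entries. The *labels* $(m_{0,i},(b^k_i,d^k_i,\Delta^k_{ii})_k)$ are i.i.d. over $i$ with finite second moments, and the $\Delta^k_{ii}$ are bounded. The weight matrices, labels and noises are independent.
- **(A3)** $\Delta^1=0$.

Any weight gain can be absorbed into $\sigma^k$, so there is no stability condition. Every layer after the first may have an identity skip, as in the residual architectures of Kuang and Lin (2026). Taking $\sigma^\ell=0$ and $C^\ell$ a random $0/1$ diagonal gives partial observations. The filter knows the weights and labels.

### 2.1 Gaussian filters

**Definition 2.** A *rule* assigns three objects to a Gaussian pre-activation $Z\sim\mathcal N(\mu,\nu)$:

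- a vector $M$ with entries $M(\mu_i,\nu_{ii})$;
- a diagonal matrix $D$ with entries $D(\mu_i,\nu_{ii})$;
- a matrix $\Omega\succeq0$ with diagonal entries $V(\mu_i,\nu_{ii})$.

It represents the approximation $\sigma(Z)\approx M+D(Z-\mu)+\mathcal N(0,\Omega)$.

A choice of rule at each stage defines a *Gaussian filter*. Start from $m_0$ and $P_0=q_0^2I$. At time $t$, set $(m_t^0,P_t^0)=(m_{t-1},P_{t-1})$. For $k=1,\dots,\ell$, apply the rule to $\mu=A^km_t^{k-1}+b^k$ and $\nu=A^kP_t^{k-1}A^{k\top}$, and set
$$
F_t^k=DA^k+C^k,\qquad m_t^k=M+C^km_t^{k-1}+d^k,\qquad P_t^k=F_t^kP_t^{k-1}F_t^{k\top}+\Omega+q_k^2I .
$$
With $H_t=F_t^\ell\cdots F_t^{p+1}$, the update is
$$
K_t=P_t^pH_t^\top(P_t^\ell)^{-1},\qquad m_t=m_t^p+K_t(Y_t-m_t^\ell),\qquad P_t=P_t^p-K_tH_tP_t^p .
$$

The **exact filter** uses
$$
M=\mathbb E\,\sigma(Z),\qquad D=\operatorname{diag}\mathbb E\,\sigma'(Z),\qquad \Omega=\operatorname{Cov}\sigma(Z)-D\nu D ,
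$$
with $D_{ii}=0$ when $\nu_{ii}=0$. By Stein's identity, this is the filter of Kuang and Lin. Their functions $M_\sigma,K_\sigma,L_\sigma$ give it in closed form for probit, GeLU, ReLU and sine.

### 2.2 Competitors

A competitor may use a different rule at each stage, and its rules need not be related to $\sigma^k$. It may also use its own noise levels $q_k$, provided $q_0,q_\ell>0$.

**Definition 3.** A Gaussian filter is *regular* if, for either $\mathcal V=[0,\infty)$ or $\mathcal V=(0,\infty)$, each of its rules satisfies the following with some function $S(\mu,v)$. All scalar functions and constants are independent of $n$.

- **(R1)** $|D|\le c$, $|M|\le c(1+|\mu|+v)$ and $V\le c(1+v)$. For $i\ne j$, $|\Omega_{ij}|\le c\,\nu_{ij}^2/\sqrt{\nu_{ii}\nu_{jj}}$, where $0/0=0$.
- **(R2)** For each compact $\mathcal V_0\subset\mathcal V$, $S$ is bounded on $\mathbb R\times\mathcal V_0$. Writing $S_i=S(\mu_i,\nu_{ii})$,
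$$|\Omega_{ij}-S_iS_j\nu_{ij}^2|\le c(\mathcal V_0)|\nu_{ij}|^3\quad\text{if } i\ne j\text{ and }\nu_{ii},\nu_{jj}\in\mathcal V_0.$$
- **(R3)** $M,D,V,S$ are continuous on $\mathbb R\times\mathcal V$. If $b_i^k$ has a density, continuity is needed only at points with $\mu$ outside a fixed null set.
- **(R4)** If $\mathcal V=(0,\infty)$ and $k<\ell$, then $q_k>0$ or $V>0$ on $\mathbb R\times\mathcal V$.

The extended Kalman filter has $M=\sigma(\mu)$, $D=\sigma'(\mu)$ and $\Omega=0$. It is regular with $\mathcal V=[0,\infty)$ for $C^1$ activations, and for ReLU when the biases have densities. It remains regular after any retuning of its noise levels.

**Lemma 1.** *The exact filter is regular with $\mathcal V=(0,\infty)$.*

*Proof.* Let $h_r(\mu,v)$ be the orthonormal Hermite coefficients of $z\mapsto\sigma(\mu+\sqrt v z)$, and let $\rho$ be the correlation matrix of $\nu$. Mehler's formula gives
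$$\Omega_{ij}=\sum_{r\ge2}h_r(\mu_i,\nu_{ii})\,h_r(\mu_j,\nu_{jj})\,\rho_{ij}^r.$$
Also $V=\sum_{r\ge2}h_r^2\le\operatorname{Lip}(\sigma)^2v$. Cauchy–Schwarz gives the off-diagonal bounds, with $S=h_2/v$. The remaining bounds and continuity follow from the Lipschitz property. For $v>0$, $V$ vanishes only if $\sigma$ is affine. ∎

The same proof covers filters that truncate this series off the diagonal, following Wright et al. (2024).

## 3 Explicit examples

The first example shows that the choice of rule still matters at infinite width.

**Example 1 (for linearization).** Let $X_0\sim\mathcal N(0,s^2I)$, $X_1=\sin(AX_0)$ and $Y_1=X_1+q\xi$. The extended filter has gain $K=s^2AA^\top(s^2AA^\top+q^2I)^{-1}$. Its squared error is at least $q^2\operatorname{tr}K^2+o_{\mathbb P}(n)$. The limiting spectrum of $AA^\top$ has no atom at zero, so this bound, per coordinate, approaches $q^2$ for large $s$. The exact filter has $\operatorname{tr}P_1\le n/2$, and Theorem 1 shows that this trace is its actual squared error to leading order. The ratio of the two errors can therefore be arbitrarily large.

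The second example shows that (A3) cannot be dropped.

**Example 2 (for exact moment matching).** Let $X_0\sim\mathcal N(0,I)$ and $X_t=\sin(AX_{t-1})+cX_{t-1}$, with measurements that are pure noise. Put $v=c^2+(1-e^{-2})/2$. Appendix G shows that the exact filter satisfies
$$
\frac{\|X_2-m_2\|^2-\operatorname{tr}P_2}{n}\ \longrightarrow\ 2c\,e^{-(1+v)/2}(\sinh c-c).
$$
The limit is positive for every $c\neq0$. The skip correlates each neuron's input with its previous input, while the filter treats the two nonlinear remainders as independent. Yang (2019, App. D.6.2) describes a related effect of weight tying.

## 4 Calibration and optimality of moment matching

Throughout this section, Assumption 1 holds, $t\ge1$ is fixed and $n\to\infty$. Unprimed quantities belong to the exact filter. Primed quantities belong to any regular filter run on the same measurements. Let $e_t=X_t-m_t$.

**Theorem 1 (Calibration).** *Let $W$ be a fixed product, possibly empty, of factors of the following kinds:*

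- *$A^k$, $C^k$ and their transposes;*
- *slope and covariance matrices of either filter at times up to $t$;*
- *$P_s^{-1}$ if $q_p>0$, and $(P'_s)^{-1}$ if $q'_p>0$, for $s\le t$.*

*Let $u$ be the all-ones vector $\mathbf 1$, or one of $Y_s,m_s,m'_s$ with $s\le t$. Then $\operatorname{tr}P_t/n$ converges in probability to a positive constant, and*
$$
e_t^\top We_t=\operatorname{tr}(WP_t)+o_{\mathbb P}(n),\qquad e_t^\top Wu=o_{\mathbb P}(n).\tag{1}
$$
*Moreover, at every stage and for every $\lambda>0$, the true pre-activation $z=A^kx_t^{k-1}+b^k$ satisfies*
$$
\frac1n\#\{i:|z_i-\mu_i|\le\lambda\sqrt{\nu_{ii}}\}\ \xrightarrow{\mathbb P}\ 2\Phi(\lambda)-1,\tag{2}
$$
*where $\Phi$ is the standard normal distribution function.*

In particular, $\|e_t\|^2/\operatorname{tr}P_t\to1$. If $q_p>0$, then $e_t^\top P_t^{-1}e_t/n\to1$, which is the usual consistency check for a Kalman filter.

Define the cross entropy of a report $(m,P)$ by
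$$\operatorname{CE}(m,P)=\tfrac12\log\det P+\tfrac12(X_t-m)^\top P^{-1}(X_t-m).$$

**Theorem 2 (Optimality).** *Every regular filter satisfies*
$$
\|X_t-m'_t\|^2=\|X_t-m_t\|^2+\|m_t-m'_t\|^2+o_{\mathbb P}(n).\tag{3}
$$
*If $q_p,q'_p>0$, then*
$$
\operatorname{CE}(m'_t,P'_t)=\operatorname{CE}(m_t,P_t)+D_{\rm KL}\big(\mathcal N(m_t,P_t)\,\|\,\mathcal N(m'_t,P'_t)\big)+o_{\mathbb P}(n).\tag{4}
$$

*Proof.* Write $X_t-m'_t=e_t+\delta$, where $\delta=m_t-m'_t$. For $W=I$ or $W=(P'_t)^{-1}$, (1) gives
$$(e_t+\delta)^\top W(e_t+\delta)=\operatorname{tr}(WP_t)+\delta^\top W\delta+o_{\mathbb P}(n).$$
The first choice proves (3). The second, together with $e_t^\top P_t^{-1}e_t=n+o_{\mathbb P}(n)$ and the formula for Gaussian KL divergence, proves (4). ∎

The proof of Theorem 1 occupies Appendices A–F. Appendix C builds the twin, where (1) follows from Gaussian conditioning. Appendix D transfers (1) to a simplified filter on the true system. Appendix E shows that the simplification is harmless.

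## 5 Applications

### 5.1 Prediction and smoothing

For $q_p>0$, put $R_t=P_t(F_{t+1}^p\cdots F_{t+1}^1)^\top(P_{t+1}^p)^{-1}$. The Rauch–Tung–Striebel smoother runs backward from $(m_{T|T},P_{T|T})=(m_T,P_T)$:
$$
m_{t|T}=m_t+R_t(m_{t+1|T}-m_{t+1}^p),\qquad P_{t|T}=P_t+R_t(P_{t+1|T}-P_{t+1}^p)R_t^\top .
$$

**Corollary 3.** *Replace $(X_t,m_t,P_t)$ by $(Y_t,m_t^\ell,P_t^\ell)$, and likewise for the competitor. Then the error $e$ and covariance $P$ satisfy*
$$\|e\|^2=\operatorname{tr}P+o_{\mathbb P}(n),\qquad e^\top P^{-1}e=n+o_{\mathbb P}(n),$$
*and (3) and (4) hold with no condition on $q_p,q'_p$. If $q_p,q'_p>0$, the same conclusions hold for $(X_t,m_{t|T},P_{t|T})$, for any fixed $T\ge t$.*

### 5.2 Learning by predictive likelihood

Kuang and Lin (2026) point out that training can compensate for an incorrect propagation rule. Corollary 3 limits this effect. Take any fixed finite list of regular filters, with different rules, activation gains or noise levels. Up to $o_{\mathbb P}(n)$, none has a higher Gaussian predictive log-likelihood of $Y_1,\dots,Y_T$ than the exact filter with the true parameters. A tie requires its predictive distributions to agree with the exact ones to $o_{\mathbb P}(n)$ in KL divergence.

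## 6 Limitations

The weights are random, and the state dimension grows with the width. Depth and horizon are fixed, and no rate is proved. In particular, (1) does not resolve the $\sqrt n$ fluctuations that determine the coverage of a $\chi^2$ ellipsoid. The Heaviside activation is not covered.

We do not claim Bayes optimality. Definition 3 excludes ensemble filters, iterated filters and sigma-point rules applied to the whole state.

## 7 Extensions

### 7.1 Time-varying weights

If the weights are redrawn independently at each time, the results hold without (A3). In Appendix B, give every vector grade zero. Each matrix $A$ now belongs to one stage, so parts (i) and (ii) of Lemma B.1 hold as before, and part (iii) is not needed.

### 7.2 Non-Gaussian weights

The proofs of the theorems use the law of the weights only through a norm bound and Lemma A.1. Golikov and Yang (2022) prove that lemma, with the same limits, for i.i.d. entries $n^{-1/2}w$ when $w$ has mean zero, variance one and all moments finite. Their theorem requires smooth nonlinearities with polynomially bounded derivatives, which our programs have. The results therefore hold for these weights too.

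## 8 Novelty and significance

To our knowledge, these are the first proofs that the moment-matching Kalman filter is calibrated, and dominates the extended filter, for a class of time-invariant nonlinear systems without small-noise, near-linearity or contraction assumptions. They give a reason for exact moment matching that applies at large variance. Example 2 identifies a mechanism by which it can still be overconfident.

# Supplementary Material

## A Preliminaries: infinite-width limits

Fix a horizon $T$. Limits and the symbols $o,O$ are in probability. Products of vectors are entrywise, and $\circ$ is the entrywise product of matrices. We work on the event that every weight has operator norm at most $3$, whose probability tends to one.

By (R1), the off-diagonal part of $\Omega$ is dominated entrywise by $c\,\nu\circ\rho$. Schur's inequality bounds its norm by $c\|\nu\|$. Since $P_t^\ell\succeq q_\ell^2I$, all matrices of a regular filter have norms bounded by constants. Also $P_t^\ell-H_tP_t^pH_t^\top\succeq q_\ell^2I$, so the Woodbury identity gives
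$$
P_t\succeq\big(1+\|H_t\|^2\|P_t^p\|/q_\ell^2\big)^{-1}P_t^p.\tag{A.1}
$$

A *program* starts from finitely many independent standard Gaussian vectors, its *inputs*, which are independent of the weights. It has finitely many lines. Each line either multiplies an earlier vector by a weight or its transpose, or applies a fixed function coordinatewise to earlier vectors. These functions are linear, or smooth with compact support. One input is the *seed*: we represent the $i$th label as a Borel function of its $i$th entry.

Let $\mathcal H$ be the real $L^2$ space of countably many independent standard Gaussian *generators*. Reserve infinitely many generators for inputs. For each weight $B$, reserve two further infinite blocks, with closed linear spans $\hat\Gamma_B$ and $\check\Gamma_B$. All blocks are disjoint.

A *realization* is any choice of surjective linear isometries $\hat B:\mathcal H\to\hat\Gamma_B$ and $\check B:\mathcal H\to\check\Gamma_B$. We evaluate a program in $\mathcal H$ by the substitutions
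$$
B\mapsto\hat B+\check B^*,\qquad B^\top\mapsto\check B+\hat B^*,
$$
and write $[u]$ for the value of $u$. We call $\hat B[u]$ and $\check B[u]$ the *Gaussian parts* of $Bu$ and $B^\top u$.

Suppose $f\in\mathcal H$ is a function of $\check By_1,\dots,\check By_j$ and of generators outside $\check\Gamma_B$. Let $\sum_i\theta_i\check By_i$ be its projection on the span of the $\check By_i$. Every element of $\check\Gamma_B$ orthogonal to this span is independent of $f$. Hence
$$
\check B^*f=\textstyle\sum_i\theta_iy_i.\tag{A.2}
$$
The same holds for $\hat B$.

**Lemma A.1 (Yang, 2020).** *In every realization, for program vectors $u^1,\dots,u^j$ and polynomially bounded continuous $\psi$,*
$$\frac1n\sum_i\psi(u_i^1,\dots,u_i^j)\to\mathbb E\,\psi([u^1],\dots,[u^j]).$$

*Proof.* By (A.2) and induction, each value is a function of the inputs and the Gaussian parts produced so far. Gaussian parts in different blocks are independent. Within a block, $\mathbb E(\hat Bf)(\hat Bf')=\mathbb E ff'$, and likewise for $\check B$. The correction (A.2) is that of Yang (2020, Box 1 and Remark 2.12). The values therefore have the joint law specified there, and the claim is Theorem 2.10 of that paper. ∎

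Call a random vector $u$ *tame* if, for each $\delta>0$, some program vector $u_\delta$ satisfies $\|u-u_\delta\|\le\delta\sqrt n$ with probability tending to one. By Lemma A.1, the $[u_\delta]$ are Cauchy. Their limit defines $[u]$.

**Lemma A.2.** *The joint empirical law of finitely many tame vectors converges in quadratic Wasserstein distance to the law of their values. Labels are tame. The following operations preserve tameness and commute with evaluation:*

- *multiplication by a weight or its transpose;*
- *a coordinatewise Borel map $\varphi$ of at most linear growth that is continuous almost everywhere under the limiting law.*

*Proof.* Convergence follows from Lemma A.1 by approximation. Labels are tame by $L^2$ approximation and the law of large numbers. Weights have bounded norm, which handles the first operation. For the second, choose a smooth compactly supported $\psi$ close to $\varphi$ in $L^2$ of the limiting law. The empirical mean of $(\varphi-\psi)^2$ converges to its expectation. Since $\psi$ is Lipschitz, its arguments can then be replaced by program vectors. ∎

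A *tame matrix* is built from weights and from diagonal matrices with bounded tame diagonals. We allow sums, products, transposes and continuous functions of symmetric matrices with spectrum in a fixed compact interval. By polynomial approximation, tame matrices preserve tame vectors.

A *probe* $s$ is a fresh input or its coordinatewise sign. If $W$ is bounded and independent of $s$, then
$$s^\top Ws=\operatorname{tr}W+O(\sqrt n).\tag{A.3}$$
In particular, normalized traces of tame matrices converge to constants.

## B Separation of time steps

A program is *graded* if its vectors have integer grades obeying these rules:

- $A^1$ and $G^1$ raise the grade by one, and their transposes lower it by one;
- all other weights and transposes preserve the grade;
- coordinatewise operations act within one grade;
- the seed may be used in every grade, and each other input has a single grade.

Assign grade $t$ to the layer outputs and noises at time $t$, and grade $0$ to $X_0$. By (A3), the recursions of §2 respect these rules.

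The input of stage $a=(t,k)$ has grade $g(a)$, equal to $t-1$ if $k=1$ and to $t$ otherwise. A program *avoids* $a$ if it never applies $A^k$ in grade $g(a)$ and never applies $A^{k\top}$ in grade $t$.

**Lemma B.1.** *Consider a graded program and a stage $a=(t,k)$. Write $A=A^k$.*

*(i) If the program avoids $a$ and $u$ has grade $g(a)$, then $[Au]=\hat A[u]$.*

*(ii) In the setting of (i), allow one extra input of grade $g(a)$, evaluated as $\check Ay$ for some $y\in\mathcal H$. Then $\check A^*[u]$ is a multiple of $y$.*

*(iii) Let $\sharp$ denote a second run with the same weights and seed, and independent other inputs. If $u$ and $w$ have different grades, then $\mathbb E[u][w]=\mathbb E[u][w^\sharp]$.*

*Proof.* Let $\mathcal G_g$ consist of the non-seed inputs of grade $g$ and the Gaussian parts of products whose result has grade $g$. We claim that each value of grade $g$ is a function of the seed and $\mathcal G_g$.

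Argue by induction on lines. Consider a product $Bu$ of grade $g$. The elements of $\check\Gamma_B$ in the family for the grade of $u$ have the form $\check B[y]$, with $y$ an earlier vector of grade $g$. By (A.2), $\check B^*[u]$ is a combination of these $[y]$. This proves the claim for $Bu$. Transposes are symmetric, and coordinatewise operations are immediate.

In (i), $\mathcal G_{g(a)}$ has no element in $\check\Gamma_A$, so $\check A^*[u]=0$.

In (ii), the extra input could affect the induction only through a product with $A$ in grade $g(a)$. There is no such product. Thus $\check Ay$ is the only element of $\mathcal G_{g(a)}$ in $\check\Gamma_A$, and (A.2) applies.

For (iii), use induction again. Let $g\ne g'$ be the grades of $u,w$. The two runs have the same law, so $[w^\sharp]$ is the same function of the seed and $\mathcal G_{g'}^\sharp$ as $[w]$ is of the seed and $\mathcal G_{g'}$. An element of $\mathcal G_g$ can be correlated with one of $\mathcal G_{g'}$ or $\mathcal G_{g'}^\sharp$ only if both are images under the same isometry. Their preimages are then earlier vectors of different grades, to which the induction hypothesis applies. So $(\mathcal G_g,\mathcal G_{g'})$ and $(\mathcal G_g,\mathcal G_{g'}^\sharp)$ have the same covariance. Both families are centered Gaussian and independent of the seed, which proves (iii). ∎

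All three statements pass to limits of such programs. The approximations in Appendix A preserve grades and avoidance.

## C The conditionally Gaussian twin

*Simplify* a filter by replacing every $\nu_{ii}$ at stage $a$ by a constant $v_a$, and replacing $\Omega$ by $\operatorname{diag}V(\mu_i,v_a)$. Tildes denote the simplified filters run on the twin's measurements. The twin starts at $\tilde X_0=X_0$ and uses the coefficients of the simplified exact filter:
$$
\tilde x_t^k=\tilde m_t^k+\tilde F_t^k(\tilde x_t^{k-1}-\tilde m_t^{k-1})+\tilde\Omega^{1/2}\zeta_t^k+q_k\xi_t^k.\tag{C.1}
$$
Here the $\zeta_t^k$ are new inputs, and $\tilde X_t,\tilde Y_t$ are read off as in Definition 1. Choose the constants recursively by
$$
v_a=\lim\operatorname{tr}\tilde P_t^{k-1}/n,
$$
and define $v'_a$ in the same way for the competitor.

This recursion is well defined. Suppose everything before stage $a$ is tame. Then the limit $v_a$ exists, and it lies in $\mathcal V$ by (R4) and (A.1). The earlier objects are approximated by graded programs that avoid $a$. Lemma B.1(i) therefore gives the value of the pre-activation mean:
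$$
\mu_a:=[A^k\tilde m_t^{k-1}+b^k]=\hat A^k[\tilde m_t^{k-1}]+[b^k].
$$
This variable has a density whenever the bias does. By (R3) and Lemma A.2, the stage's outputs are tame. The update also preserves tameness. The same reasoning applies to the competitor and defines $\mu'_a$.

Let $\mathcal Y_t$ be generated by the weights, the seed and $\tilde Y_1,\dots,\tilde Y_t$. The coefficients in (C.1) are $\mathcal Y_{t-1}$-measurable. Gaussian conditioning and induction give
$$
\tilde x_t^k\mid\mathcal Y_{t-1}\sim\mathcal N(\tilde m_t^k,\tilde P_t^k),\qquad \tilde X_t\mid\mathcal Y_t\sim\mathcal N(\tilde m_t,\tilde P_t).\tag{C.2}
$$
This is conditionally Gaussian filtering in the sense of Liptser and Shiryaev (2001, Ch. 13).

Let $\tilde e$ be either error in (C.2), with covariance $\tilde P$. Suppose $W$ and $u$ are measurable with respect to the conditioning information, with $\|W\|=O(1)$ and $\|u\|=O(\sqrt n)$. Chebyshev's inequality gives
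$$
\tilde e^\top W\tilde e=\operatorname{tr}(W\tilde P)+O(\sqrt n),\qquad \tilde e^\top u=O(\sqrt n).\tag{C.3}
$$
The second estimate also holds when $u$ comes from a second run with independent noises.

By Lemma B.1(i), the pre-activation error has value
$$\varepsilon_a:=[A^k(\tilde x_t^{k-1}-\tilde m_t^{k-1})]=\hat A^k[\tilde x_t^{k-1}-\tilde m_t^{k-1}].$$
Let $\mathcal M$ be the $\sigma$-field generated by the seed's value and all $\mu_a,\mu'_a$ up to time $T$.

**Lemma C.1.** *The $\varepsilon_a\sim\mathcal N(0,v_a)$ are independent of one another and of $\mathcal M$.*

*Proof.* The variance follows from (C.3). The variables $\varepsilon_a$, $\mu_a-[b^k]$ and $\mu'_a-[b^k]$ are jointly Gaussian and independent of the seed. It suffices to check orthogonality. Different layers use different blocks, so fix $k$ and put $\tilde e=\tilde x_t^{k-1}-\tilde m_t^{k-1}$.

By (C.3), $[\tilde e]$ is orthogonal to both filters' means entering stage $(t,k)$. Now let $w$ be a mean or error entering stage $(s,k)$, with $s\ne t$. It has a different grade from $\tilde e$. Lemma B.1(iii) and (C.3) give
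$$\mathbb E[\tilde e][w]=\mathbb E[\tilde e][w^\sharp]=0.$$
Applying the isometry $\hat A^k$ finishes the proof. ∎

The lemma includes independence from *future* means, although those means are computed from measurements that depend on the present error.

## D Exchanging nonlinear remainders with noise

For each stage, use the exact rule to define
$$
r_a=\sigma^k(\mu_a+\varepsilon_a)-M(\mu_a,v_a)-D(\mu_a,v_a)\varepsilon_a,\qquad \tilde r_a=V(\mu_a,v_a)^{1/2}[\zeta_t^k].
$$

**Lemma D.1.** *There is a unitary involution $J$ of $\mathcal H$ with $J\tilde r_a=r_a$ for all $a$. It commutes with multiplication by bounded $\mathcal M$-measurable functions. It fixes $L^2(\mathcal M)$, every $\hat\Gamma_B$ and $\check\Gamma_B$, and all inputs other than the $\zeta$'s.*

*Proof.* By Lemma C.1 and exactness of the rule,
$$
\mathbb E(r_a\mid\mathcal M)=0,\qquad \mathbb E(r_a\varepsilon_a\mid\mathcal M)=0,\qquad \mathbb E(r_a^2\mid\mathcal M)=\mathbb E(\tilde r_a^2\mid\mathcal M).\tag{D.1}
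$$
Let $\mathcal R_a$ be the closure of $\{\psi r_a\}$, where $\psi$ ranges over bounded $\mathcal M$-measurable functions. Define $\tilde{\mathcal R}_a$ similarly. The $\varepsilon$'s, the $[\zeta]$'s and $\mathcal M$ are mutually independent, so these subspaces are mutually orthogonal.

By (D.1), $\psi r_a\leftrightarrow\psi\tilde r_a$ is isometric. Let $J$ make these exchanges and act as the identity on the orthogonal complement. Multiplication by $\psi$ is self-adjoint and preserves each subspace. It therefore preserves the complement too, and commutes with $J$.

The subspaces are orthogonal to $L^2(\mathcal M)$ and to the other inputs. It remains to consider an element $f$ of a weight block. It is orthogonal to $\tilde{\mathcal R}_a$ by independence. Write $f=\alpha\varepsilon_a+f'$ with $f'\perp\varepsilon_a$. Joint Gaussianity makes $\varepsilon_a$ independent of $(f',\mathcal M)$. The first two identities in (D.1) then give $\mathbb E\,\psi r_af=0$. ∎

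The isometries $\hat BJ$ and $\check BJ$ form a second realization. Denote its values by $[\cdot]^J$. Since $J\hat B=\hat B$ and $J\check B=\check B$, it represents $B$ by
$$
\hat BJ+(\check BJ)^*=J(\hat B+\check B^*)J.\tag{D.2}
$$

Bars will denote the simplified filters run on the *true* measurements, with the constants $v_a,v'_a$ chosen above. Put $\bar S=\operatorname{diag}S(\bar\mu_i,v_a)$. Let $\mathcal A_t$ be the unital algebra generated by:

- the weights, their transposes and the $\Delta^k$;
- $\bar D,\bar\Omega,\bar S$ and $(\bar P_s^\ell)^{-1}$ for both filters, at times up to $t$;
- for a filter with $q_p>0$, the inverses of its state covariances up to time $t$.

Each $\bar W\in\mathcal A_t$ has a counterpart $\tilde W$ in the twin, given by the same formula. This counterpart is $\mathcal Y_{t-1}$-measurable.

Call tame vectors $u,\tilde u$ *matched* if $[u]^J=J[\tilde u]$.

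**Lemma D.2.** *The true layer outputs and both simplified filters' means are matched with their twin counterparts. Each pair $(\bar W,\tilde W)$ preserves matching.*

*Proof.* The labels, the $\xi$'s and Gaussian probes are matched with themselves. By (D.2), weights and transposes preserve matching. So do bounded diagonal matrices whose values in the two systems are the same $\mathcal M$-measurable variable. Inverses are handled by using the same polynomial approximations in both systems.

Assume the claim before stage $a$. Then $[\bar\mu]^J=J\mu_a=\mu_a$. Hence the rule's outputs have the same $\mathcal M$-measurable values in both systems. The same holds for the competitor.

The true pre-activation $z$ has value $[z]^J=J(\mu_a+\varepsilon_a)=\mu_a+\varepsilon_a$. Therefore
$$
[\sigma^k(z)]^J=M+D\varepsilon_a+r_a=J(M+D\varepsilon_a+\tilde r_a).
$$
Adding the skip, offset and noise shows that $x_t^k$ is matched with (C.1). The update uses only operations that preserve matching. ∎

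Lemma A.2 holds in both realizations, and $J$ is unitary. Matched vectors therefore have the same limiting inner products. By (A.3), corresponding matrices have the same limiting normalized trace.

We can now transfer (C.3) to the true system. For $\bar e_t=X_t-\bar m_t$ and $\bar W\in\mathcal A_t$,
$$
\bar e_t^\top\bar W\bar e_t=\operatorname{tr}(\bar W\bar P_t)+o(n),\qquad \bar e_t^\top\bar W\bar u=o(n),\qquad (Y_t-\bar m_t^\ell)^\top\bar W\mathbf 1=o(n).\tag{D.3}
$$
Here $\bar u$ is $\mathbf 1$ or one of $Y_s,\bar m_s,\bar m'_s$ with $s\le t$.

## E Removing the simplification

The discarded part of $\Omega$ need not have small operator norm. We show that it is negligible on the vectors to which it is applied. Everything in this appendix holds for either filter.

**Lemma E.1.** *At stage $a=(t,k)$, put $A=A^k$, $\bar P=\bar P_t^{k-1}$ and $N=A\bar PA^\top-v_aI$. Let $\kappa=\lim\|N\|_F^2/n$. Then, for every tame $w$,*
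$$
\sum_{i,j}N_{ij}^4=o(n),\qquad \big\|(N\circ N)w-\kappa\,\mathbb E[w]\,\mathbf 1\big\|=o(\sqrt n).
$$

*Proof.* Apply Lemma B.1(i) to $\bar P^{1/2}s$, with $s$ a Gaussian probe of grade $g(a)$. Multiplication by $A$ preserves this vector's limiting norm. By (A.3), $\operatorname{tr}N=o(n)$.

Now let $w$ be tame with entries in a fixed interval $[1,c]$, and let $s$ be either kind of probe. The value $[ws]$ is orthogonal to every weight block, so $[A^\top(ws)]=\check A[ws]$. Apply Lemma B.1(ii) to multiplication by $\bar P$. This gives
$$
[N(ws)]=f+\theta[ws],\qquad f\in\hat\Gamma_A .
$$
Pairing with $[ws]$ and using (A.3) identifies the coefficient:
$$\theta\,\mathbb E[w]^2=\lim\frac1n\sum_iw_i^2N_{ii}.\tag{E.1}$$

For $w=\mathbf 1$, we get $\theta=0$. Thus $[Ns]\sim\mathcal N(0,\kappa)$ for both kinds of probe. Set $\alpha_i=\sum_jN_{ij}^2$. Averaging the bounded statistic $n^{-1}\sum_i\cos(\lambda(Ns)_i)$ over the probe gives
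$$
\frac1n\sum_ie^{-\lambda^2\alpha_i/2}\to e^{-\lambda^2\kappa/2},\qquad \frac1n\sum_i\prod_j\cos(\lambda N_{ij})\to e^{-\lambda^2\kappa/2}.
$$
The $\alpha_i$ are bounded and their mean tends to $\kappa$. Strict convexity in the first limit gives $\sum_i(\alpha_i-\kappa)^2=o(n)$.

Choose a fixed $\lambda>0$ with $\lambda\|N\|\le1$. For $|x|\le1$, we have $0<\cos x\le e^{-x^2/2-x^4/12}$. The sums $\sum_jN_{ij}^4$ are bounded, so comparing the two limits gives $\sum_{i,j}N_{ij}^4=o(n)$.

This includes the diagonal entries. By (E.1), $\theta=0$ for every $w$ considered above. Repeating the convexity argument for $N(ws)$ shows that $(N\circ N)w^2$ is within $o(\sqrt n)$ of a constant vector. Its mean is $n^{-1}\sum_j\alpha_jw_j^2\to\kappa\,\mathbb E[w^2]$.

Every bounded tame vector is a difference of two such squares. General tame vectors follow by truncation, since $\|N\circ N\|\le\|N\|^2$. ∎

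Let $\mathcal W_t$ be the set of tame $w$ such that $w^\top\bar W\mathbf 1=o(n)$ for every $\bar W\in\mathcal A_t$. This set is invariant under $\mathcal A_t$ and decreases with $t$. By (D.3), it contains $\bar e_t$ and $Y_t-\bar m_t^\ell$.

For a bounded matrix $W$ and $\bar W\in\mathcal A_t$, write $W\simeq_t\bar W$ if
$$
\|W-\bar W\|_F+\|(W-\bar W)w\|+\|(W-\bar W)^\top w\|=o(\sqrt n)\quad\text{for all }w\in\mathcal W_t .
$$
This relation persists when $t$ increases. It respects sums, transposes, products and bounded inverses lying in $\mathcal A_t$, because
$$
WZ-\bar W\bar Z=W(Z-\bar Z)+(W-\bar W)\bar Z,\qquad W^{-1}-\bar W^{-1}=W^{-1}(\bar W-W)\bar W^{-1}.
$$

**Lemma E.2.** *Every mean of a regular filter at time $t$ is within $o(\sqrt n)$ of its simplified version. Every slope, covariance and gain matrix is related by $\simeq_t$ to its simplified version.*

*Proof.* Assume the claim before stage $a$, and put $N^\circ=\nu-v_aI$. Then $\|N^\circ-N\|_F=o(\sqrt n)$. The entries are bounded, so Lemma E.1 gives $\sum_{i,j}(N^\circ_{ij})^4=o(n)$.

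*Diagonal terms.* The vector $\mu$ is tame with the same value as $\bar\mu$, and $(\nu_{ii})_i$ is tame with value $v_a$. By (R3) and Lemma A.2, the vectors of entries $M,D,V$ differ from their simplified versions by $o(\sqrt n)$. Since $D$ and $V$ are bounded, truncating the test vector gives $D\simeq_t\bar D$ and $\operatorname{diag}\Omega\simeq_t\bar\Omega$.

*Off-diagonal terms.* Let $E=\Omega-\operatorname{diag}\Omega$. We show $E\simeq_t0$. Take a constant $\Lambda$ exceeding $\|\nu\|$ and $v_a$. Put $\mathcal V_0=[0,\Lambda]$ if $0\in\mathcal V$, and $\mathcal V_0=[v_a/2,\Lambda]$ otherwise. Let $\Pi$ project onto the coordinates with $\nu_{ii}\in\mathcal V_0$. In the first case $\Pi=I$. In the second, $I-\Pi$ has rank $o(n)$.

Tame vectors have $o(n)$ squared mass on any $o(n)$ coordinates, so $E(I-\Pi)\simeq_t0$. Next, (R1) and $\sum_j\nu_{ij}^2\le\Lambda\nu_{ii}$ bound the absolute row sums of $(I-\Pi)E\Pi$. This matrix maps bounded vectors to bounded vectors with $o(n)$ nonzero entries. It also has bounded norm and rank $o(n)$. By truncation, $(I-\Pi)E\Pi\simeq_t0$.

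It remains to treat $\Pi E\Pi$. Set
$$Z=\Pi E\Pi-\bar S(N\circ N)\bar S.$$
This symmetric matrix has bounded absolute row sums. Put $S_i=0$ on the excluded coordinates. By (R2),
$$
\sum_{i,j}|Z_{ij}|\le c\Big(\sum_{i,j}|N^\circ_{ij}|^3+\sum_i(N^\circ_{ii})^2+\sum_{i,j}\big|(N^\circ_{ij})^2-N_{ij}^2\big|+\sum_i|S_i-\bar S_{ii}|\Big).
$$
The first three sums are $o(n)$ by Cauchy–Schwarz, and the last is $o(n)$ by (R3). Hence $\|Z\|_F=o(\sqrt n)$. For bounded $w$, also $\|Zw\|^2\le\|Zw\|_\infty\|Zw\|_1=o(n)$. Truncation gives $Z\simeq_t0$.

By Lemma E.1, $\bar S(N\circ N)\bar S$ has Frobenius norm $o(\sqrt n)$. It sends a tame $w$ to $\kappa\,\mathbb E[\bar Sw]\,\bar S\mathbf 1+o(\sqrt n)$. For $w\in\mathcal W_t$, we have $\mathbb E[\bar Sw]=0$. Thus $E\simeq_t0$, which completes the stage.

*Update.* After the last layer, the closure properties give $K_t\simeq_t\bar K_t$ and $P_t\simeq_t\bar P_t$. Finally,
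$$
m_t-\bar m_t=(m_t^p-\bar m_t^p)+K_t(\bar m_t^\ell-m_t^\ell)+(K_t-\bar K_t)(Y_t-\bar m_t^\ell).
$$
Each term is $o(\sqrt n)$, the last because $Y_t-\bar m_t^\ell\in\mathcal W_t$. ∎

## F Proofs of the main results

**Proof of Theorem 1.** Lemma E.2 gives $W\simeq_t\bar W$, $\|e_t-\bar e_t\|=o(\sqrt n)$ and $\|u-\bar u\|=o(\sqrt n)$. The permitted inverses are bounded by (A.1). Since $\bar e_t\in\mathcal W_t$,
$$\|W^\top e_t-\bar W^\top\bar e_t\|=o(\sqrt n).$$
The Frobenius bounds give $\operatorname{tr}(WP_t)=\operatorname{tr}(\bar W\bar P_t)+o(n)$. Now (D.3) proves (1).

The normalized trace of $P_t$ has the same limit as that of $\tilde P_t$. This limit is positive by (R4) and (A.1).

For (2), Lemmas D.2 and E.2 give $[z-\mu]^J=\varepsilon_a\sim\mathcal N(0,v_a)$. The vector $(\nu_{ii})_i$ has value $v_a>0$. Apply Lemma A.2. ∎

**Proof of Corollary 3.** For prediction, use the first law in (C.2) with $k=\ell$. Both predicted means and all matrices at time $t$ are $\mathcal Y_{t-1}$-measurable in the twin. So (D.3) holds with error $Y_t-\bar m_t^\ell$, covariance $\bar P_t^\ell$, and either predicted mean as $\bar u$. The proofs of Theorems 1 and 2 then apply.

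For smoothing, the twin's coefficients depend only on past measurements. Its posterior given $\mathcal Y_T$ is therefore that of the linear Gaussian model with those coefficients frozen, and its smoother is exact. Lemma D.2 transfers (C.3) to the simplified smoother, whose error lies in $\mathcal W_T$.

Unrolling the backward recursion gives
$$m_{t|T}=m_t+\sum_{s=t+1}^TR_t\cdots R_{s-1}K_s(Y_s-m_s^\ell).$$
The $s$th coefficient is related by $\simeq_s$ to its simplified version, and $Y_s-\bar m_s^\ell\in\mathcal W_s$. Thus $\|m_{t|T}-\bar m_{t|T}\|=o(\sqrt n)$. Likewise $P_{t|T}\simeq_T\bar P_{t|T}$.

The argument for (A.1) gives $P_{t|T}\succeq P_t-R_tP_{t+1}^pR_t^\top\succeq cP_t$ for $t<T$ and some $c>0$. The inverse smoothing covariances are therefore bounded and may be adjoined to $\mathcal A_T$. The conclusions follow as before. ∎

## G Supplement to §3

We compute the limit in Example 2. Let $\beta(w)=(1-e^{-2w})/2$, the variance of $\sin Z$ for $Z\sim\mathcal N(0,w)$. All filter means are zero, and $v=c^2+\beta(1)$.

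By Lemma A.2, $AX_0$ and $AX_1$ have jointly Gaussian values, with variances $1$ and $v$ and covariance $c$. They are independent of $[X_0]$. Hence
$$
\|X_2\|^2/n\to\beta(v)+c^2v+2c\,e^{-(1+v)/2}\sinh c .
$$

At the filter's first step, $\nu=AA^\top$ and
$$\Omega_{ij}=e^{-(\nu_{ii}+\nu_{jj})/2}(\sinh\nu_{ij}-\nu_{ij}).$$
The entries of $\nu-I$ tend to zero uniformly, and $\sum_j\nu_{ij}^2$ is bounded. The off-diagonal absolute row sums of $\Omega$ therefore tend to zero. With $\delta=e^{-1/2}$, in operator norm,
$$
P_1=(\delta A+cI)(\delta A+cI)^\top+(\beta(1)-\delta^2)I+o(1).
$$
Wick's formula gives $\operatorname{tr}P_1/n\to v$ and $\operatorname{tr}(AP_1)/n\to c\delta$.

Let $a_i$ be the $i$th row of $A$. Setting that row to zero inside $(\delta A+cI)^\top$ changes $(\delta A+cI)^\top a_i$ by $\delta A_{ii}a_i=o(1)$. The modified matrix is independent of $a_i$, so $a_i^\top P_1a_i\to v$. By symmetry and boundedness, this convergence holds in mean square over $i$.

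The second-step slopes thus converge to $e^{-v/2}$ in mean square, and
$$
\operatorname{tr}P_2/n\to\beta(v)+c^2v+2c^2e^{-(1+v)/2}.
$$
Subtracting gives the limit in Example 2. ∎
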